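# Tight Oracle Bounds and 3SUM-Hardness for Sensitivity Analysis of Multiclass Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Itoko and Iwata minimize $z(X)-y(X)h(x(X))$ over the subsets of an $n$-element set in $O(n^2)$ time, and thereby test whether a preemptive multiclass M/M/1 can meet a performance target. This paper determines how far repeated use of their algorithm can be improved. For positive $\boldsymbol x,\boldsymbol y$ and a nonnegative nondecreasing convex $h$ given by an oracle, computing all saturation capacities takes $\Theta(n^2)$ time, computing all exchange capacities takes $\Theta(n^3)$ time, and retesting after an insertion or deletion takes $\Theta(n)$ time. The lower bounds are unconditional and allow randomization.

For the M/M/1 itself, where $h(t)=1/(1-t)$, computing all saturation capacities is 3SUM-hard. So is processing $O(n)$ updates and tests with only two service rates. With one service rate, $O(\log^3 n)$ time per update suffices. We also find a control policy meeting any achievable target in $O(n\log n)$ time, which answers a question of Itoko and Iwata. The last two algorithms use exact square roots.

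## 1 Introduction

Consider a set $V$ of $n$ elements, each with weights $x_i>0$, $y_i>0$, and $z_i\ge 0$. We write $x(X)$ for $\sum_{i\in X}x_i$, and similarly for other weights. For a nonnegative nondecreasing convex function $h$ on $[0,x(V)]$, put

$$f(X):=z(X)-y(X)\,h(x(X))\qquad(X\subseteq V).\tag{1}$$

Itoko and Iwata [16] showed that $f$ is submodular and minimized it in $O(n^2)$ time by enumerating the cells of a line arrangement. In their application, $f\ge0$ means that a target is achievable in a queueing system.

For an achievable target, one also wants to know how much room is left. This is measured by

$$m(i):=\min\{f(X)\mid i\in X\},\qquad m(i,j):=\min\{f(X)\mid i\in X,\ j\notin X\}\quad(i\ne j),$$

the *saturation capacities* and *exchange capacities* of submodular optimization [10]. We also consider the *dynamic problem*, in which elements are inserted and deleted, starting from the empty set, and one repeatedly tests whether $f\ge0$.

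General methods do not compete with [16] here. The recent randomized algorithm of Ene and Nguyen [7] uses $O(n^2\log n)$ evaluations and $\widetilde O(n^3)$ further time for one minimization. The lower bounds for general submodular function minimization in [4, 12] concern other families of functions. The best earlier upper bounds we know for our three tasks come from calling the algorithm of [16] once for each answer.

We improve each of these bounds by a factor of $n$, and prove that no further improvement is possible when $h$ is given by an oracle.

| Task | Repeated use of [16] | Time (Theorem 3.3) | Evaluations of $h$ (Theorem 4.3) |
|---|---|---|---|
| All $m(i)$ | $O(n^3)$ | $O(n^2)$ | $\Omega(n^2)$ |
| All $m(i,j)$ | $O(n^4)$ | $O(n^3)$ | $\Omega(n^3)$ |
| One update and test | $O(n^2)$ | $O(n)$, worst case | $\Omega(n)$, amortized |

Time is measured on a real RAM, with unit cost for evaluating $h$. Our algorithms for these tasks use $O(n^2)$ space, whereas [16] uses $O(n)$. The quadratic lower bound does not apply to a single minimization, which needs only $n+1$ evaluations (Lemma 3.2).

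An oracle bound leaves open whether a formula for $h$ helps. For the M/M/1 function $h(t)=1/(1-t)$, we therefore give reductions from 3SUM, in the tradition of Gajentaan and Overmars [11] and Pătraşcu [19]. For $0<\delta<1$, an $O(n^{2-\delta})$ algorithm for all saturation capacities would solve 3SUM within the same bound. So would a dynamic algorithm with $O(n^{1-\delta})$ time per operation, even for two service rates. These reductions give lower bounds only to the extent that 3SUM is hard. For one service rate, we obtain polylogarithmic update time.

Our upper bounds follow a monotone curve through the arrangement of [16]. A second such curve yields a control policy, whose fast construction was left open in [16]. Coffman and Mitrani [5] gave a constructive procedure for this problem, and Federgruen and Groenevelt [8] showed that a mixture of at most $n+1$ priority rules suffices. Merely listing such a mixture can take quadratic time. For the related single machine scheduling polytope, a mixture can be found in $O(n^2)$ time [15]. Our policies consist of one ordering and $n-1$ probabilities, and are computed in $O(n\log n)$ time with square roots. They form a complete family in the sense of Mitrani and Hine [17].

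Section 2 explains the queueing problems and the easier special cases. Section 3 presents the algorithms. Section 4.1 proves the oracle lower bounds, and Section 4.2 gives the reductions from 3SUM.

## 2 Multiclass Queueing Systems

This section interprets the three tasks for queues. It then describes two simpler models, against which our lower bounds can be compared.

### 2.1 Preemptive M/M/1

Jobs of class $i\in V$ arrive at a single server in a Poisson stream of rate $\lambda_i$ and have exponential service times of rate $\mu_i$. Preemption is allowed. We put $\rho_i:=\lambda_i/\mu_i$ and always assume $\rho(V)<1$. A target $\check{\boldsymbol s}>0$ is *achievable* if some control policy gives each class $i$ an average staying time $s_i\le\check s_i$.

**Theorem 2.1 ([5]; see [16])** Define $f$ by

$$x_i:=\rho_i,\qquad y_i:=\rho_i/\mu_i,\qquad z_i:=\rho_i\check s_i,\qquad h(t):=\frac1{1-t}.\tag{2}$$

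Then $\check{\boldsymbol s}$ is achievable if and only if $f(X)\ge0$ for all $X\subseteq V$.

Thus $m(i)/\rho_i$ is the largest amount by which an achievable target can be tightened for class $i$ alone. If $f(V)=0$, then all $m(i)$ vanish, and one class can gain only at the expense of another. The exchange capacity $m(i,j)$ is the largest $\delta$ for which $\check s_i$ can be lowered by $\delta/\rho_i$ while $\check s_j$ is raised by $\delta/\rho_j$. The dynamic problem is admission control for a system whose classes come and go.

### 2.2 Nonpreemptive M/G/1 and Identical Service Rates

Achievability in the nonpreemptive M/G/1 is governed by a function of the simpler form

$$f_0(X):=z(X)-h(x(X))$$

with $h$ convex [9, 16]. The same is true of the preemptive M/M/1 with a common service rate $\mu$, where $h(t)=t/(\mu(1-t))$. Such a function is minimized by an initial segment of the increasing order of $z_i/x_i$ [9]. The Appendix derives the following from this fact.

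**Theorem 2.2**

(a) For convex $h$ given by an oracle, all saturation capacities of $f_0$ can be computed in $O(n\log n)$ time.

(b) For the preemptive M/M/1 with one fixed service rate, the dynamic problem can be solved in $O(\log^3n)$ time per operation, using square roots.

Section 4 shows that (a) cannot be extended to $f$, and that extending (b) to two service rates would solve 3SUM in nearly linear time.

## 3 Geometric Approach

As in [16], we associate with each element $i$ the line $l_i:\alpha x_i+\beta y_i=z_i$ in the $(\alpha,\beta)$-plane. A point is *below* $l_i$ if $\alpha x_i+\beta y_i<z_i$.

We store the arrangement as a plane graph, keeping a list of elements with each line to allow for coincident lines. This takes $O(n^2)$ space. A line can be inserted in $O(n)$ time [6], and deleted in $O(n)$ time by removing its edges.

### 3.1 Monotone Walks

A *monotone walk* starts at a point on or below every line and moves continuously without decreasing either coordinate. On reaching $l_i$, it *picks* $i$. If several lines pass through the point, their elements are picked one at a time before the walk moves again. The route after each pick may depend on the earlier picks.

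**Lemma 3.1** Suppose that the first intersection of the current route with a given line can be computed in constant time. Given the arrangement, a monotone walk can then be carried out in $O(n)$ time.

*Proof.* Since $x_i,y_i>0$, the value $\alpha x_i+\beta y_i$ strictly increases along the walk. Hence each line is met at most once, and no cell is entered twice.

We use the zone theorem for pseudolines [3]: the cells met by a curve that crosses each of $n$ lines at most once have $O(n)$ edges in total. Degeneracies do not affect this bound, since a sufficiently small perturbation of the curve and the lines preserves all visited cells and their edges.

The cell below all lines is found in $O(n)$ time. In each cell, we scan the edges to find where the route leaves it. The elements whose lines contain that point are listed in time proportional to their number. After they are picked, the walk enters the adjacent cell in direction $(1,1)$. The total time is $O(n)$. □

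### 3.2 Finding the Capacities

Let $T$ and $U$ be disjoint subsets of $V$. To minimize $f(X)$ subject to $T\subseteq X\subseteq T\cup U$, start with $A:=T$ and $(\alpha,\beta):=(0,0)$. Repeat the following until $A=T\cup U$.

> Increase $\beta$ toward $h(x(A))$. If it reaches this value, increase $\alpha$ instead. As soon as the point lies on $l_i$ for some $i\in U\setminus A$, stop and add $i$ to $A$.

This is a monotone walk among the lines of $U$. It maintains

$$\beta\le h(x(A)),\qquad z_i\ge\alpha x_i+\beta y_i\quad(i\in U\setminus A).\tag{3}$$

**Lemma 3.2** One of the $|U|+1$ successive sets $A$ is a minimizer.

*Proof.* Suppose not. Let $X$ be an inclusionwise maximal minimizer, and put $t:=x(X)$. We show by induction that $A\subseteq X$ and

$$\alpha(t'-t)\le y(X)\bigl(h(t')-h(t)\bigr)\qquad(t\le t'\le x(T\cup U)).\tag{4}$$

Both statements hold initially.

Consider the end of a motion, just before an element $i$ is added. If $\alpha$ has not changed, (4) remains valid. Otherwise $\beta=h(x(A))$, and (3) gives

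$$\begin{aligned}0>f(X)-f(A)&=z(X\setminus A)-\beta\,y(X\setminus A)-y(X)\bigl(h(t)-h(x(A))\bigr)\\&\ge\alpha\bigl(t-x(A)\bigr)-y(X)\bigl(h(t)-h(x(A))\bigr).\end{aligned}$$

Since $t>x(A)$, convexity of $h$ implies (4).

If $i\notin X$, then (4) and $\beta\le h(t+x_i)$ yield

$$f(X\cup\{i\})-f(X)=z_i-y_ih(t+x_i)-y(X)\bigl(h(t+x_i)-h(t)\bigr)\le z_i-\beta y_i-\alpha x_i=0,$$

contrary to maximality. Thus $i\in X$, which completes the induction. At termination we have $A=X$, a contradiction. □

**Theorem 3.3** With $O(n^2)$ space, each insertion, deletion, and minimization of $f$ can be performed in $O(n)$ worst-case time. All saturation capacities can be computed in $O(n^2)$ time, and all exchange capacities in $O(n^3)$ time.

*Proof.* Maintain the arrangement. Keeping $x(A)$, $y(A)$, and $z(A)$ during a walk gives each $f(A)$ in constant time. The first assertion therefore follows from Lemmas 3.1 and 3.2.

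To compute $m(i)$, delete $l_i$, walk with $T=\{i\}$, and insert $l_i$ again. To compute $m(i,j)$, delete and restore $l_j$ as well. Each capacity costs $O(n)$ time, after $O(n^2)$ time for building the arrangement. □

### 3.3 Finding a Control Policy

In this subsection, $f$ is given by (2). A *linked priority policy* consists of a numbering $1,\dots,n$ of the classes and probabilities $\theta_1,\dots,\theta_{n-1}$. At the start of each busy period, classes $k$ and $k+1$ are linked with probability $\theta_k$, independently for each $k$. The links divide the classes into consecutive groups. Earlier groups have preemptive-resume priority over later ones, and the jobs of a group are served in order of arrival.

Write $A_k:=\{1,\dots,k\}$, $h_k:=h(x(A_k))$, and $g_k:=y(A_k)h_k$.

**Lemma 3.4** The average staying times of this policy are $s_k=H_k(1/\mu_k+G_k)$, where

$$\begin{aligned}H_1&=1,&H_{k+1}&=\theta_kH_k+(1-\theta_k)h_k,\\G_n&=g_n,&G_k&=\theta_kG_{k+1}+(1-\theta_k)g_k.\end{aligned}\tag{5}$$

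*Proof.* First fix the groups, and let $\{a+1,\dots,b\}$ be the group of class $k$. An arriving job of class $k$ finds an average amount $g_b$ of work ahead of it. It leaves when this work, its own work, and all intervening arrivals from $A_a$ have been served. The classical preemptive priority formula [13] gives its average staying time as $h_a(1/\mu_k+g_b)$.

The busy periods do not depend on the groups. By the renewal-reward theorem, $s_k$ is therefore the expectation of this expression over the links. The index $a$ depends only on the links before $k$, and $b$ only on those after $k$, so they are independent. The expectations $H_k:=\mathrm E[h_a]$ and $G_k:=\mathrm E[g_b]$ satisfy (5). □

**Theorem 3.5** For every achievable target, a linked priority policy with $\boldsymbol s\le\check{\boldsymbol s}$ can be found in $O(n\log n)$ time, using square roots. If $f(V)=0$, then $\boldsymbol s=\check{\boldsymbol s}$. Given the arrangement, $O(n)$ time suffices.

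*Proof.* We maintain the set $A$ of classes numbered so far, and numbers $\Gamma\ge0$ and $1\le H\le h(x(A))$, such that

$$\check s_j\ge H(1/\mu_j+\Gamma)\qquad(j\notin A),\tag{6}$$

$$f(A)=\bigl(\Gamma-y(A)h(x(A))\bigr)\Bigl(1-\frac{H}{h(x(A))}\Bigr).\tag{7}$$

Call $j$ *tight* if equality holds in (6). Since $1/h(t)=1-t$, equation (7) is equivalent to

$$\sum_{i\in A}x_i\bigl(\check s_i-H(1/\mu_i+\Gamma)\bigr)=\Gamma(1-H).$$

Hence adding a tight class to $A$ preserves the invariants.

Start with $A=\emptyset$, $H=1$, and $\Gamma=0$. Here (6) follows from $f(\{j\})\ge0$. Increase $\Gamma$ until a class is tight, and number it $1$.

Suppose class $k$ has just been added at $(H,\Gamma)=(H_k,\Gamma_k)$. We have $H_k\le h_{k-1}<h_k$ and $f(A_k)\ge0$, so (7) implies $\Gamma_k\ge g_k$. If $k<n$, decrease a parameter $\theta$ from $1$, setting

$$H=\theta H_k+(1-\theta)h_k,\qquad\Gamma=g_k+(\Gamma_k-g_k)/\theta.$$

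Neither $H$ nor $\Gamma$ decreases, and the right side of (7) stays constant. Stop as soon as a remaining class is tight.

If this never happens for $\theta>0$, then $\Gamma$ is bounded, so $\Gamma_k=g_k$ and $f(A_k)=0$. In that case put $\theta=0$ and $H=h_k$, and increase $\Gamma$ from $g_k$ until a class is tight. This also preserves (6) and (7). In both cases, set $\theta_k:=\theta$ and number the tight class $k+1$.

By construction, the $H_k$ satisfy (5), and

$$\check s_k=H_k(1/\mu_k+\Gamma_k),\qquad\Gamma_k=\theta_k\Gamma_{k+1}+(1-\theta_k)g_k.$$

Moreover, $\Gamma_n\ge g_n=G_n$, with equality if $f(V)=0$. Backward induction gives $\Gamma_k\ge G_k$ for every $k$, again with equality if $f(V)=0$. Lemma 3.4 now proves the claims about $\boldsymbol s$.

The point $(\alpha,\beta):=(H\Gamma,H)$ performs a monotone walk, and $j$ is tight exactly when this point lies on $l_j$. Intersecting the route with a line requires solving at most a quadratic equation. Thus Lemma 3.1 gives the $O(n)$ bound.

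Without the arrangement, maintain the envelope $\alpha=\min_{j\notin A}(\check s_j-\beta/\mu_j)$. By duality, this is a planar convex hull under deletions, which can be maintained in $O(n\log n)$ total time [14]. A line that appears on the envelope stays there until it is deleted. We can therefore keep the envelope in a balanced search tree within the same bound. The envelope is decreasing and the route is nondecreasing, so binary search finds each next intersection in $O(\log n)$ time. □

## 4 Lower Bounds

Theorem 3.3 spends linear time on each answer separately. We now construct instances in which this work cannot be shared. Forcing elements into $X$ shifts both $x(X)$ and $y(X)$. We choose these two shifts to compensate each other, so that each of many constrained problems has its own long chain of nearly optimal sets.

### 4.1 Evaluations of h

The algorithm knows $\boldsymbol x,\boldsymbol y,\boldsymbol z$ and may evaluate $h$ at arbitrary points. As in the perturbation arguments for general submodular functions (see [12]), we exhibit many small changes of the input, each of which changes the answer. Here every change must be made through one convex function of one variable.

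Let $N\ge2$, and put

$$\Delta:=\frac1{1000N^9},\qquad\gamma:=2N^2\Delta,\qquad p_k:=kN^2\Delta,\qquad\psi(p):=\frac p2-p^2.$$

The set $V'$ consists of the following $3N$ elements, where $1\le i,j,k\le N$.

| Element | $x$ | $y$ | $z$ |
|---|---|---|---|
| $a_i$ | $i\Delta$ | $\frac12-(N-1)\gamma-\frac32i\Delta$ | $2N$ |
| $b_j$ | $jN\Delta$ | $\gamma-\frac32jN\Delta$ | $y_{b_j}+\frac14x_{b_j}$ |
| $c_k$ | $N^2\Delta$ | $\psi(p_k)-\psi(p_{k-1})$ | $N^2\Delta$ |

We add an element $e$, whose only purpose is to make $f(V)=0$. Put $V:=V'\cup\{e\}$ and

$$x_e:=\Delta,\qquad R:=x(V),\qquad y_e:=\frac{2(z(V')+2N)}\Delta,\qquad z_e:=\frac{y(V)}{1-R}-z(V').$$

All weights are positive, and

$$R\le4N^3\Delta\le\tfrac1{250},\qquad y_{a_i}>\tfrac13,\qquad y_{c_k}<\tfrac12x_{c_k},\qquad y(V')\le N.$$

The total $y$-weight of all the $b_j$ and $c_k$ is less than $1/8$.

Call the multiples of $\Delta$ in $[0,R]$ *grid points*. Every $x(X)$ is a grid point. Let $h_0$ be the piecewise linear interpolation of $1/(1-t)$ at the grid points. For a grid point $0<\tau<R$, define $h_\tau$ in the same way, but with the value at $\tau$ increased by $\Delta^2$.

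The first differences of $h_0$ on the grid are at least $\Delta$, and its second differences are at least $2\Delta^2$. Hence every $h_\tau$ is nondecreasing and convex. Each of these functions, including $h_0$, satisfies

$$1\le h(t)\le1+2t\ \text{ at grid points},\qquad h(R)-h(R-\Delta)\ge\Delta/2.\tag{8}$$

**Lemma 4.1** For $h_0$ and every $h_\tau$, we have $f\ge0$ and $f(V)=0$. If $X\ne V$ contains $e$ or two of the $a_i$, then $f(X)\ge2N$.

*Proof.* The choice of $z_e$ gives $f(V)=0$. If $e\in X\ne V$, then (8) gives

$$f(X)=f(X)-f(V)\ge y_e\Delta/2-z(V')=2N.$$

For $X\subseteq V'$, we have $y(X)h(x(X))\le2N$. Thus $f(X)\ge0$ if $X$ contains one of the $a_i$, and $f(X)\ge2N$ if it contains two. If it contains none, then

$$f(X)=z(X)-y(X)-y(X)\bigl(h(x(X))-1\bigr)\ge\tfrac14x(X)-\tfrac18\cdot2x(X)=0.\qquad\square$$

For $1\le i,j\le N$ and $0\le k\le N$, define

$$X_{ijk}:=\{a_i\}\cup\{b_l\mid l\ne j\}\cup\{c_1,\dots,c_k\},\qquad\tau_{ijk}:=x(X_{ijk}).$$

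**Lemma 4.2** Under $h_0$, we have $m(a_i,b_j)=\min_kf(X_{ijk})$. For every $k$, the value $f(X_{ijk})$ under $h_{\tau_{ijk}}$ is strictly smaller than this minimum.

*Proof.* Let $X$ attain $m(a_i,b_j)$ under $h_0$. Since $f(\{a_i\})<2N$, Lemma 4.1 shows that $X$ contains neither $e$ nor any other $a_l$.

If $b_l\notin X$ for some $l\ne j$, then adding $b_l$ changes $f$ by at most

$$z_{b_l}-y_{b_l}-y(X)x_{b_l}\le(\tfrac14-\tfrac13)x_{b_l}<0,$$

because $h_0$ and its slopes are at least $1$. Thus $X$ contains all these $b_l$. The elements $c_k$ have equal $x$-weights, equal $z$-weights, and decreasing $y$-weights, so $X$ contains an initial segment of them. This proves the first assertion.

Put $u:=x(X_{ij0})$. Then $y(X_{ij0})=\frac12-\frac32u$, and consequently

$$y(X_{ijk})=\tfrac12-\tfrac32u+\psi(p_k)=(\tfrac12-u+p_k)(1-u-p_k)-u^2.$$

Under $h_0$, this gives

$$f(X_{ijk})=z(X_{ij0})+u-\frac12+\frac{u^2}{1-u-p_k}.$$

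Only the last term depends on $k$. It varies by at most

$$2R^3\le128N^9\Delta^3<\Delta^2/3.$$

Replacing $h_0$ by $h_{\tau_{ijk}}$ decreases $f(X_{ijk})$ by $y(X_{ijk})\Delta^2>\Delta^2/3$. The second assertion follows. □

**Theorem 4.3** Consider algorithms, possibly randomized, that access $h$ only by evaluation and give each answer correctly with probability at least $2/3$. For each $N\ge2$, the worst-case expected number of evaluations is at least

(a) $N^3/6$ for computing all exchange capacities on $3N+1$ elements, even if $f\ge0$ and $f(V)=0$ are promised;

(b) $N^2/6$ for computing all saturation capacities on $3N-1$ elements, even if $f\ge0$ is promised;

(c) $N^2/6$ for $O(N)$ operations of the dynamic problem on at most $3N-1$ elements.

*Proof.* (a) Up to a common additive constant, $\tau_{ijk}$ equals $(i-jN+kN^2)\Delta$. These grid points are distinct for $1\le i,j,k\le N$. For each such point $\tau$, Lemma 4.2 shows that some answer differs between $h_0$ and $h_\tau$.

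The two functions agree outside $(\tau-\Delta,\tau+\Delta)$. Runs on them with the same random choices coincide until this interval is queried. Hence the run on $h_0$ must query it with probability at least $1/3$. Each query lies in at most two of the $N^3$ intervals, which proves (a).

(b) Delete $e$ and $b_N$. Under $h_0$, the saturation capacity of $a_i$ in the remaining instance is $\min_kf(X_{iNk})$. Apply the same argument to the $N^2$ points $\tau_{iNk}$.

(c) Insert the elements of the instance in (b). For each $i$ in turn, replace $a_i$ by a copy whose $z$-weight is lowered by the value of $m(a_i)$ under $h_0$. Test whether $f\ge0$, and restore $a_i$. The lowered weight is nonnegative because $m(a_i)\le z_{a_i}$.

Under $h_0$ every test succeeds, whereas under $h_{\tau_{iNk}}$ the $i$th test fails. The same argument applies once more. □

### 4.2 Reduction from 3SUM

We now fix $h(t)=1/(1-t)$. The first step is to show that an M/M/1 in light traffic can simulate a quadratic set function.

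**Lemma 4.4** Given positive integers $\xi_i,\eta_i,\omega_i$ for $i\in V$, put $\varphi(X):=\omega(X)-\xi(X)\eta(X)$ and $\varepsilon:=1/(3\xi(V)^2\eta(V))$. The weights

$$x_i:=\varepsilon\xi_i,\qquad y_i:=\varepsilon\eta_i,\qquad z_i:=\varepsilon\eta_i+\varepsilon^2\omega_i$$

describe a stable M/M/1 with service rates $\mu_i=\xi_i/\eta_i$. For every nonempty $X$,

$$\varphi(X)-1<\varepsilon^{-2}f(X)<\varphi(X).$$

*Proof.* We have $x(V)\le1/3$, and (2) determines the rates and targets. Direct calculation gives

$$\varepsilon^{-2}f(X)=\varphi(X)-\frac{\varepsilon\,\xi(X)^2\eta(X)}{1-\varepsilon\xi(X)}.$$

The last fraction lies in $(0,1/2]$. □

In particular, a subsystem is achievable exactly when $\varphi$ is positive on all its nonempty subsets.

An instance of 3SUM consists of three sets $A,B,C$ of $N$ integers in $[1,W]$. It asks whether $a-b=c$ for some $a\in A$, $b\in B$, and $c\in C$. Adding $W$ to every member of $A$ and $B$, we may assume $A,B\subseteq[W+1,2W]$. Sort these two sets as $a_1<\dots<a_N$ and $b_1<\dots<b_N$, and put $a_0=b_0=0$. Define

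$$M:=12W,\qquad P(p):=3p^2+6Mp,\qquad Q(q):=5q^2+10Mq.$$

For $c\in C$, put $p_c:=M-10c$ and $q_c:=M+6c$. Then $0<p_c\le M$ and $0<q_c\le3M/2$.

We apply Lemma 4.4 to the following classes, where $1\le k\le N$ and $c\in C$. Their service rates are $1$ and $1/3$.

| Class | $\xi$ | $\eta$ | $\omega$ |
|---|---|---|---|
| $k$th fast class | $a_k-a_{k-1}$ | $a_k-a_{k-1}$ | $P(a_k)-P(a_{k-1})$ |
| $k$th slow class | $b_k-b_{k-1}$ | $3(b_k-b_{k-1})$ | $Q(b_k)-Q(b_{k-1})$ |
| $c'$ | $p_c$ | $p_c$ | $p_c^2+2p_cq_c+c^2$ |
| $c''$ | $q_c$ | $3q_c$ | $3q_c^2+2p_cq_c+c^2$ |

Let $V_0$ consist of the $2N$ classes in the first two rows.

**Lemma 4.5** For every nonempty $Y\subseteq V_0\cup\{c',c''\}$, we have $\varphi(Y)\ge0$, and equality requires $c',c''\in Y$. Equality holds for some such $Y$ if and only if $c\in A-B$.

*Proof.* For $X\subseteq V_0$, let $p$ and $q$ be the total $\xi$-weights of its fast and slow classes. The $\omega$-weight of its fast classes is the integral of $P'$ over a union of intervals $[a_{k-1},a_k]$ of total length $p$. Since $P'$ is strictly increasing, this integral is at least $P(p)$, with equality exactly for an initial segment. The same holds for the slow classes. Thus

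$$\omega(X)=P(p)+Q(q)+d,$$

where $d\ge0$, and $d=0$ exactly when both parts of $X$ are initial segments.

Expansion gives

$$\begin{aligned}\varphi(X)&=d+2(p-q)^2+6Mp+10Mq,\\\varphi(X\cup\{c'\})&=\varphi(X)-p_c(2p+4q)+2p_cq_c+c^2,\\\varphi(X\cup\{c''\})&=\varphi(X)-q_c(4p+6q)+2p_cq_c+c^2.\end{aligned}$$

The first value is positive for $X\ne\emptyset$. The other two are always positive, since $p_c\le M$ and $q_c\le3M/2$.

Finally, $2p_c+4q_c=6M+4c$ and $4p_c+6q_c=10M-4c$. Therefore

$$\begin{aligned}\varphi(X\cup\{c',c''\})&=\varphi(X)-p_c(2p+4q)-q_c(4p+6q)+2c^2\\&=d+2(p-q-c)^2.\end{aligned}\tag{9}$$

This vanishes exactly when $X$ consists of the first $k$ fast and first $l$ slow classes, with $a_k-b_l=c$. Since $1\le c\le W$, neither $k$ nor $l$ can be zero. □

**Theorem 4.6** The following reductions from 3SUM hold for the preemptive multiclass M/M/1. Each takes $O(N\log N)$ operations on numbers of $O(\log(NW))$ bits.

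(a) 3SUM reduces to $6N$ updates and $N$ achievability tests, with at most $2N+2$ classes present and all service rates in $\{1,1/3\}$.

(b) 3SUM reduces to computing the saturation capacities of one achievable target with $3N$ classes.

*Proof.* (a) Insert $V_0$. For each $c\in C$, insert $c'$ and $c''$, test achievability, and delete them. By Lemmas 4.4 and 4.5, the test fails exactly when $c\in A-B$.

(b) Merge each pair $c',c''$ into one class $\bar c$ by adding their triples $(\xi,\eta,\omega)$. Let $V$ be the resulting set of $3N$ classes. Increase each $\omega_{\bar c}$ by $L:=\xi(V)\eta(V)+1$.

A set containing at least two merged classes has $\varphi\ge2L-(L-1)=L+1$. A set containing exactly one has value $L$ plus the expression in (9). Every other nonempty set has $\varphi\ge1$. By Lemma 4.4, the target is achievable, and $m(\bar c)<\varepsilon^2L$ exactly when $c\in A-B$. □

The construction also has an unconditional consequence for the M/M/1. Take $W=N^2+N$, $a_k=W+(k+1)N$, $b_l=W+l$, and $C=A-B$. The $N^2$ differences are distinct. By (9), each pair $c',c''$ causes exactly one violated inequality, and these inequalities involve $N^2$ different subsets of $V_0$. A list of candidate subsets of $V_0$ that must serve for every pair of new classes therefore needs $\Omega(n^2)$ members. The list of lower extreme points in [16] has optimal order for this purpose.

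## 5 Conclusion

When $h$ is given by an oracle, we have obtained matching bounds for the saturation capacities, the exchange capacities, and the dynamic problem of the functions (1). For the M/M/1, the dynamic problem changes from polylogarithmic to 3SUM-hard when a second service rate is allowed. Constructing a control policy takes only $O(n\log n)$ time, regardless of the service rates.

It remains open whether all saturation capacities can be found in $O(n^2)$ time and linear space. We also do not know whether the formula $h(t)=1/(1-t)$ permits a subcubic algorithm for all exchange capacities.

## Appendix

We prove Theorem 2.2. Number the elements in nondecreasing order of $z_i/x_i$, and put $Y_k:=\{1,\dots,k\}$.

**(a)** Applying the initial segment property to $V\setminus\{i\}$ and $h(x_i+\cdot)$ gives

$$m(i)=\min_k f_0(Y_k\cup\{i\}).$$

The terms with $k\ge i$ are handled by suffix minima of $f_0(Y_k)$.

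Recursively halving $\{0,\dots,n\}$ partitions the pairs $k<i$ into rectangles of total side length $O(n\log n)$. In each rectangle, order the rows $i$ by $x_i$. Merge sort supplies all these orders in $O(n\log n)$ time. By convexity of $h$, the matrix

$$z_i+z(Y_k)-h(x_i+x(Y_k))$$

is then Monge. Its row minima can be found in time linear in the number of rows and columns [2]. This proves (a).

**(b)** We adapt the tree method of Overmars and van Leeuwen [18]; see [1] for a version for pseudolines. Here $h(t)=t/(\mu(1-t))$ is strictly convex on $(-\infty,1)$, and all $z_i$ are positive.

Store the classes in order at the leaves of a balanced binary tree. Let $V_v$ be the set of classes below a node $v$, and store $x(V_v)$ and $z(V_v)$ at $v$. For $t<1-x(V_v)$, define

$$E_v(t):=\min\{z(Y)-h(t+x(Y))\mid Y\text{ is a nonempty initial segment of }V_v\}.$$

The target is achievable exactly when $E_{\mathrm{root}}(0)\ge0$.

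If $v$ has children $l$ and $r$, then $E_v(t)$ is the smaller of $E_l(t)$ and $z(V_l)+E_r(t+x(V_l))$. The second expression minus the first equals

$$D_v(t)=\min_{Y'}\max_Y\bigl\{z(Y'\setminus Y)-h(t+x(Y'))+h(t+x(Y))\bigr\},$$

where $Y$ and $Y'$ range over the initial segments of $V_v$ ending in $V_l$ and $V_r$, respectively.

Every expression in braces is continuous and strictly decreasing in $t$, and hence so is $D_v$. It is positive as $t\to-\infty$, and tends to $-\infty$ as $t\to1-x(V_v)$. Store its unique zero $\tau_v$ at $v$. Comparisons with the stored zeros let us evaluate $E_v(t)$ by one descent, in $O(\log n)$ time.

To compute $\tau_v$ from the data below $v$, simulate the descents for $E_l(\tau_v)$ and $E_r(\tau_v+x(V_l))$. Each step compares the unknown $\tau_v$ with a known number $t$. If $t\ge1-x(V_v)$, then $\tau_v<t$. Otherwise the sign of $D_v(t)$ decides the comparison in $O(\log n)$ time.

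After $O(\log n)$ comparisons, we know segments $Y$ and $Y'$ that are optimal at $\tau_v$. Then $\tau_v$ is the unique solution with $t<1-x(Y')$ of

$$z(Y'\setminus Y)=h(t+x(Y'))-h(t+x(Y)),$$

which is a quadratic equation. Thus one node is recomputed in $O(\log^2n)$ time. An insertion or deletion, including rebalancing, requires recomputing $O(\log n)$ nodes from the bottom up. This proves (b). □
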